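# Adaptive Machine Unlearning with Disjoint Shards

Claude

*Autonomous unpublished manuscript*

## Abstract

The SISA algorithm splits a dataset at random into $k$ disjoint shards, trains one model per shard, and answers a deletion by retraining one model. Gupta et al. (2021) showed that its deletion guarantee fails when requests depend on published outputs. Their remedy, $(\epsilon,\delta)$-differentially private publishing, was analyzed for a modified algorithm whose shards are sampled independently. We ask when the remedy works for a true partition. For SISA we prove that it works with the same parameters, whatever the size of the dataset. We then let the distribution of a point's shard depend on the point. The privacy level needed is $\epsilon\approx\kappa^{-1/2}$, up to logarithmic factors, where $\kappa$ is the constant in a variance inequality about a single point. If no point enters any shard with probability above $p$, the worst-case value of $\kappa$ is $\Theta(k+(k^2p)^{2/3})$. Spreading each point over $\sqrt k$ eligible shards therefore suffices to match independent sharding, and in the worst case asymptotically fewer do not.

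## 1 Introduction

An organization that receives a deletion request would like its models to look as if they had been retrained without the deleted record, and would like to avoid paying for that retraining. Sharding achieves this for any training procedure. In the SISA framework of Bourtoule et al. (2021), each record goes to one of $k$ shards and influences only the model trained there.

The guarantee relies on the partition remaining random once the deletions are known. Gupta et al. (2021) observed that published outputs reveal the partition, so that users who react to those outputs can leave behind an ensemble that retraining would almost never produce. They proposed making the outputs $(\epsilon,\delta)$-differentially private in the $k$ models. They proved that the ensemble then stays within a factor $e^{\alpha}$ of retraining, up to additive error, with $\alpha\approx\epsilon^2k$.

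Their attack and their guarantee concern different algorithms. The attack is on a random partition. The guarantee is for shards drawn independently of one another, a modification they call crucial. Independent shards of rate $1/k$ overlap, leave about a $1/e$ fraction of the data unused, and can require several retrainings for one deletion.

For a true partition of $n$ points, existing tools give $\alpha\approx\epsilon k$ by group privacy, or $\alpha\approx\epsilon^2n$ by treating the $n$ placements as the independent variables. Neither is useful at $\epsilon\approx k^{-1/2}$ when $n\gg k$. The difficulty is that any $k-1$ shards determine the last one. We therefore ask: *for which random partitions does private publishing give adaptive unlearning, and how much privacy does it take?*

### 1.1 Main Results

We consider all schemes that place each point independently in exactly one shard.

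1. **SISA needs no modification** (Theorem 3.1). If every point uses the same distribution over shards, the guarantee $\alpha=O(\epsilon^2k)$ holds under approximate differential privacy, with no dependence on $n$.

2. **A one-point quantity determines the privacy needed** (Theorems 4.1 and 5.1). Suppose each point uses a distribution from a set $\Pi$. We define a number $\kappa(\Pi)$ by an inequality about the placement of one point. Publishing with $\epsilon\ll\kappa^{-1/2}$ and small $\delta$ always gives adaptive unlearning. For every $\Pi$, publishing with $\epsilon\gg\sqrt{\log(1/\delta)/\kappa}$ can fail to give it.

3. **The threshold is $\sqrt k$ eligible shards** (Theorem 4.2). For the set of distributions whose probabilities are all at most $p$, we have $\kappa=\Theta(k+(k^2p)^{2/3})$.

Ignoring logarithmic factors, the worst-case requirements are as follows.

| Placement of a point | Critical $\epsilon$ |
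|---|---|
| Independent shards (Gupta et al.) | $k^{-1/2}$ |
| One uniformly random shard (SISA) | $k^{-1/2}$ |
| Uniform among $d$ shards chosen for that point, $d\ge\sqrt k$ | $k^{-1/2}$ |
| The same, with $2\le d\le\sqrt k$ | $d^{1/3}k^{-2/3}$ |

### 1.2 Related Work

Machine unlearning goes back to Cao and Yang (2015) and Ginart et al. (2019). We use the adaptive definition of Gupta et al. (2021), together with their idea of protecting the algorithm's randomness and bounding max-information. Chourasia and Shah (2022) obtain adaptive guarantees, under a different definition, from privacy in the training records. Cohen et al. (2022) relate adaptive unlearning to history independence. Cianfarani and Cohen (2026) compare the influence of adaptive and nonadaptive requesters. As Gupta et al. note, deterministic algorithms are unaffected by adaptivity. Our benchmark, like theirs, is retraining with fresh randomness.

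Dwork et al. (2015) bounded max-information under pure differential privacy. Rogers et al. (2016) treated approximate privacy for product distributions, and pointed out that no such bound holds for general distributions. Refinements appear in Bun et al. (2023) and Lampert et al. (2026), and Bun et al. (2025) treat sampling without replacement. In these works privacy protects one sampled record. Here it protects a whole part of a partition.

Kontorovich et al. (2022) obtain generalization from privacy when a measure called Gibbs dependence is small. For SISA's shards that measure tends to its maximum as $n$ grows. Paulin's (2012) concentration inequalities need each coordinate to depend on few independent variables, whereas a shard depends on all $n$ placements.

Our proofs borrow several ideas. Doubling an exponent to obtain tail bounds follows Aida and Stroock (1994). Summing conditional Hellinger distances is classical (Jacod and Shiryaev, 2003). Our reduction from many points to one parallels the spectral gap identity of Quattropani and Sau (2023) for a splitting process. The attack repairs its input in a stable way before adding noise, as in node privacy (Blocki et al., 2013; Kasiviswanathan et al., 2013). It uses a stability property of greedy matching familiar from online matching (Birnbaum and Mathieu, 2008).

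## 2 Preliminaries

Datasets are subsets of a finite domain $\mathcal Z$. Identical records are distinguished by identifiers. A learning algorithm $\mathcal A$ produces models $\theta^0$ from a dataset $D^0$. In round $t$, an *update requester* chooses an addition or deletion $u^t$, based on everything published so far. The dataset becomes $D^t$, the unlearning algorithm outputs models $\theta^t$, and a randomized function of $\theta^t$ is published.

**Definition 2.1** (Gupta et al., 2021). An algorithm is an *$(\alpha,\beta,\gamma)$-unlearning algorithm* for $\mathcal A$ if the following holds for every $D^0$, every requester and every $t\ge 1$. With probability at least $1-\gamma$ over $u^{\le t}$, all events $E$ satisfy
$$\Pr[\theta^t\in E\mid u^{\le t}]\le e^\alpha\Pr[\mathcal A(D^t)\in E]+\beta .$$

**Definition 2.2** (Partition schemes). Let $k\ge2$. A *partition scheme* consists of a training algorithm $\mathcal A^{\rm single}$ and a distribution $\pi_z$ on $[k]$ for each $z\in\mathcal Z$.

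- To learn, place each point $z$ independently in a shard drawn from $\pi_z$, and run $\mathcal A^{\rm single}$ on every shard.
- To delete $z$, remove it from its shard and retrain that shard.
- To add $z$, place it in a shard drawn from $\pi_z$ and retrain that shard.

SISA, in the form attacked by Gupta et al., is the case in which every $\pi_z$ is uniform. Unequal $\pi_z$ describe routing by label, topic or location. We assume that $\mathcal A^{\rm single}$ uses a bounded number of random bits. No bound below depends on that number or on $|\mathcal Z|$.

Fix a round $t$. We collect all randomness that the scheme might use up to that round in a $0/1$ matrix $X$ with $k$ columns. Its rows are independent and of two kinds.

- For each point $z$ and each round in which it might enter, a *placement row* is the indicator vector of a shard drawn from $\pi_z$.
- For each training bit that shard $i$ might use, a *coin row* has a fair bit in column $i$ and zeros elsewhere.

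Given the updates, the $i$th model is a function of column $i$, which we call its *seed*. The interaction makes sense for any $0/1$ matrix of this shape: shard $i$ takes the points marked in column $i$.

### 2.1 Differential Privacy and Max-Information

A randomized map $M$ on matrices is *$(\epsilon,\delta)$-private in the seeds* if
$$\Pr[M(x)\in O]\le e^\epsilon\Pr[M(x')\in O]+\delta$$
for all events $O$ and all $x,x'$ that differ in one column. We say that *publishing is $(\epsilon,\delta)$-private* if, for every requester and every $t$, the transcript of publications and updates has this property. This is the hypothesis of Gupta et al. It follows by composition when each publication is differentially private in the $k$ models.

Let $Y=M(X)$ be the update sequence $u^{\le t}$. For each $y$ of positive probability and each matrix $x$, put
$$L_y(x)=\frac{\Pr[M(x)=y]}{\Pr[Y=y]} .$$
Then $L_y$ is the density of the posterior law of $X$ relative to its prior. A bound $\Pr[L_Y(X)>e^\alpha]\le\eta$ implies that the $\eta$-approximate max-information between $X$ and $Y$ is at most $\alpha$. The next step is due to Gupta et al.

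**Lemma 2.1.** *If $\Pr[L_Y(X)>e^\alpha]\le\eta$ for every dataset, requester and round, then the scheme is $(\alpha,\sqrt\eta,\sqrt\eta)$-unlearning.*

*Proof.* By Markov's inequality, all $y$ outside a set of probability $\sqrt\eta$ satisfy $\Pr[L_y(X)>e^\alpha\mid Y=y]\le\sqrt\eta$. For these $y$ and any set $F$,
$$\Pr[X\in F\mid Y=y]\le e^\alpha\Pr[X\in F]+\sqrt\eta .$$
Let $F$ be the set of matrices on which the fixed sequence $y$ leads to models in $E$. Under a fixed sequence, the current points have independent placements with the prescribed laws. Given the placements, each model was trained on its current shard with independent fair bits. Hence $\Pr[X\in F]=\Pr[\mathcal A(D^t)\in E]$. ∎

## 3 Adaptive Guarantees for SISA

**Theorem 3.1** (A common placement distribution). *Suppose all points use the same distribution on $[k]$, and publishing is $(\epsilon,\delta)$-private with $0<\epsilon\le1/2$. For every $1\le s\le k$, the scheme is $(\alpha,\sqrt\eta,\sqrt\eta)$-unlearning with*
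$$\alpha=O\big(\epsilon^2k+\epsilon\sqrt{ks}\big),\qquad \eta=e^{-s}+128\,k^2\delta\Big(1+\frac{s}{\epsilon^2k}\Big)^{3/2}.$$

When $\epsilon^2k\ge1$, the choice $s=\epsilon^2k$ gives $\alpha=O(\epsilon^2k)$ and $\eta=e^{-\epsilon^2k}+O(k^2\delta)$. Theorem 4.1 of Gupta et al., for independent shards, has $k\sqrt{\delta/\epsilon}$ in place of $k^2\delta$. Our term is no larger whenever theirs is at most one, so their guarantee holds for SISA. Theorem 3.1 also allows $\alpha$ and $\eta$ to be small together.

The proof is in Appendix A. Resampling one shard is of no use, since the others determine it. Instead we compare the posterior with the posteriors obtained when one or two shards are erased before publishing. Privacy makes these close. When two shards are erased, the publisher learns nothing about which of the two holds a given point.

We reveal the points one at a time and charge the information about each point to such comparisons. Only $2k$ comparisons are needed, and each absorbs a total charge of $O(\epsilon^2)$ over all points. A stopping time removes the outcomes on which $\delta$ matters, which avoids a union bound over the dataset.

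### 3.1 Private Aggregation

Suppose each prediction is made by an aggregation rule that is $\epsilon_0$-differentially private in the models, such as a noisy vote. Fix in advance the rounds at which the ensemble is fully retrained, and serve at most
$$\left\lfloor\frac{\epsilon^2}{8\epsilon_0^2\ln(1/\delta)}\right\rfloor$$
predictions between consecutive retrainings. For $\delta\le1/2$, advanced composition (Dwork and Roth, 2014, Corollary 3.21) makes each such period $(\epsilon,\delta)$-private in its seeds. The tail bound behind Theorem 3.1 holds conditionally on all earlier periods, so the argument of Lemma 2.1 gives the same guarantee at every round.

SISA thus supports the prediction budget of Gupta et al. It also uses every data point, and between full retrainings each update retrains exactly one model.

## 4 General Partition Schemes

Now let each $\pi_z$ belong to a set $\Pi$. We assume throughout that no shard is deterministic: for each $i$, some $\pi\in\Pi$ has $0<\pi(i)<1$.

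Write $B+i$ for $B\cup\{i\}$. A *link* is a pair $(B,i)$ with $B\subseteq[k]$ and $i\notin B$. An *erasure family* $u$ consists of a function $u^B:[k]\to\mathbb R$ for each $B\subseteq[k]$, with $u^B$ constant on $B$. One should think of $u^B$ as a statistic of a point's location that can still be computed after the shards in $B$ are erased. Put
$$\nabla^{B,i}u=u^B-u^{B+i}.$$

**Definition 4.1** (Erasure constant). Nonnegative weights $w$ on the links are *admissible* if every $\pi\in\Pi$ and every erasure family satisfy
$$\operatorname{Var}_\pi u^\emptyset\le\sum_{B,i}w_{B,i}\operatorname{Var}_\pi\nabla^{B,i}u . \tag{1}$$
The *erasure constant* $\kappa(\Pi)$ is the least total weight of an admissible $w$.

The definition involves no dataset, trainer or publisher. The same weights must serve every $\pi\in\Pi$, so a set of distributions can have a much larger constant than any of its members.

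**Theorem 4.1** (Unlearning guarantees). *Let $\kappa=\kappa(\Pi)$, and suppose publishing is $(\epsilon,\delta)$-private with $0<\epsilon\sqrt\kappa\le1/12$. For every $s\ge0$, every scheme with distributions in $\Pi$ is $(\alpha,\sqrt\eta,\sqrt\eta)$-unlearning with*
$$\alpha=23\,\epsilon\sqrt\kappa\,(s+2),\qquad \eta=e^{-s}+\sqrt k\,\delta/\epsilon^3 .$$

**Theorem 4.2** (Values of the constant).

1. *Always $\kappa(\Pi)\ge k$. If $\Pi$ has one element, then $\kappa(\Pi)\le8k$.*
2. *If $\pi(i)\le p\le 1$ for all $\pi\in\Pi$ and all $i$, then $\kappa(\Pi)\le20k+12(k^2p)^{2/3}$.*
3. *If $2\le d\le k$ and $\Pi$ contains the uniform distribution on every $d$-subset, then $\kappa(\Pi)\ge\frac18(k^2/d)^{2/3}$.*

*In particular, for $1/k\le p\le1$, the set of all distributions with probabilities at most $p$ has $\kappa=\Theta(k+(k^2p)^{2/3})$.*

Both proofs are in Appendix B. For intuition about the exponent, erase a random $\rho$ fraction of the shards, at a cost of $(\rho k)^2$. Erasing one more shard hides the location of a point in it only if another shard eligible for that point is already erased. With $d$ eligible shards this has probability about $\rho d$, so the remaining cost is about $k+k/(\rho d)$. The two costs balance at $\rho=(dk)^{-1/3}$.

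## 5 Failure of Unlearning Guarantees

The erasure constant gives the right answer for each $\Pi$ separately.

**Theorem 5.1.** *Fix $\Pi$ and $\epsilon,\delta\in(0,1)$. There are a scheme with distributions in $\Pi$, a dataset, an $(\epsilon,\delta)$-private publisher, and a requester who only deletes, such that any $(\alpha,\beta,\gamma)$-unlearning guarantee with $\beta+\gamma\le1/4$ has*
$$\alpha\ge\frac{\epsilon^2\kappa(\Pi)}{230\ln(1.25/\delta)}-1 .$$

For example, let each point choose between its own two shards, and let $\delta$ be a small inverse polynomial in $k$. At $\epsilon=k^{-1/2}$, where SISA has constant $\alpha$, this scheme can have $\alpha=\Omega(k^{1/3}/\log k)$. At $\epsilon=1/2$ it can have $\alpha=\Omega(k^{4/3}/\log k)$. The latter exceeds the bound $\epsilon k$ that pure differential privacy gives for arbitrarily dependent seeds.

The proof is in Appendix C. The dual of (1) supplies a vector statistic that has large variance but moves little when a shard is erased. Privacy demands more, because a shard may be replaced by an arbitrary set that conflicts with the others. We discard the conflicting shards using a greedy matching, which turns one replacement into a bounded number of erasures. The publisher adds Gaussian noise to the statistic, and the requester records the outcome in its choice of deletions.

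## 6 Conclusion and Discussion

Private publishing repairs SISA without changing how it forms shards. For point-dependent partitions, the privacy required is governed by the erasure constant, which lies between $k$ and $O(k^{4/3})$.

The results have limits. The thresholds in Theorems 4.1 and 5.1 differ by a factor of order $\sqrt{\log(1/\delta)}$, and the constant in Theorem 3.1 is large. The publisher in Theorem 5.1 is built for the attack, so a particular rule such as noisy voting may need less privacy. Finally, we require independent placements. This excludes shards of exactly equal size and partitions obtained by clustering the training set.

## A Proof of Theorem 3.1

Unmarked expectations are over the prior law of $X$. Let $g\ge0$ be a function on all $0/1$ matrices of the shape of $X$. Write $g^B(x)$ for the value of $g$ after the columns of $x$ in $B$ are set to zero. For a link $(B,i)$ and $a>0$, define the *violation*
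$$V_a^{B,i}(g)=(g^B-e^ag^{B+i})_++(g^{B+i}-e^ag^B)_+ .$$
Privacy in the seeds gives, at every matrix $x$,
$$\sum_y\Pr[Y=y]\;V_\epsilon^{B,i}(L_y)(x)\le2\delta. \tag{2}$$

We also use the following inequality for numbers $b,b'\ge0$:
$$(\sqrt b-\sqrt{b'})^2\le\tfrac{a^2}{2}\max(b,b')+2(b-e^ab')_++2(b'-e^ab)_+ . \tag{3}$$
For $b\ge b'$, it follows by squaring $\sqrt b-\sqrt{b'}\le(1-e^{-a/2})\sqrt b+\sqrt{(b-e^ab')_+}$. The other case is symmetric.

### A.1 From square roots to tail bounds

**Lemma A.1.** *Let $v$ be nonnegative weights on links with total $|v|$, and put*
$$\Delta_a(g)=\sum_{B,i} v_{B,i}\,\mathbb E V_a^{B,i}(g).$$
*Let $A,\zeta>0$, and let $P\ge2$ be a power of two. Suppose that for all $a\in[\epsilon,P\epsilon]$ and all $g\ge0$,*
$$\mathbb Eg=1\ \text{ and }\ \Delta_a(g)\le\zeta\quad\Longrightarrow\quad(\mathbb E\sqrt g)^2\ge e^{-Aa^2}.$$
*Then for all $\alpha\ge0$,*
$$\Pr[L_Y(X)>e^\alpha]\le\exp\big(2AP^2\epsilon^2-P\alpha/2\big)+2P|v|\delta/\zeta .$$

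*Proof.* Fix $y$. Write $L=L_y$ and
$$q=\Pr[L(X)>e^\alpha\mid Y=y]=\mathbb E[L\,\mathbf 1(L>e^\alpha)].$$
We show that either $q\le P\Delta_\epsilon(L)/\zeta$ or $q\le\exp(2AP^2\epsilon^2-P\alpha/2)$. Averaging over $y$ and applying (2) then proves the lemma. So assume $q>P\Delta_\epsilon(L)/\zeta$.

For $m\ge1$, let $\phi_m(b)=\min(b^m,b)$ and $Z_m=\mathbb E\phi_m(e^{-\alpha}L)$. Then $Z_1=e^{-\alpha}$ and $Z_m\ge e^{-\alpha}q>0$. The function $\phi_m$ is increasing and $m$-Lipschitz, and $\phi_m(e^\epsilon b)\le e^{m\epsilon}\phi_m(b)$. Hence
$$\big(\phi_m(b)-e^{m\epsilon}\phi_m(b')\big)_+\le\big(\phi_m(b)-\phi_m(e^\epsilon b')\big)_+\le m\,(b-e^\epsilon b')_+ .$$
For $m=2,4,\dots,P$, the function $g=\phi_m(e^{-\alpha}L)/Z_m$ therefore has mean one and
$$\Delta_{m\epsilon}(g)\le m\Delta_\epsilon(L)/q\le\zeta .$$

Since $\sqrt{\phi_m}\le\phi_{m/2}$, the hypothesis yields $Z_m\le e^{Am^2\epsilon^2}Z_{m/2}^2$. Take logarithms, divide by $m$, and sum over these $m$ to get
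$$P^{-1}\ln Z_P\le-\alpha+2AP\epsilon^2 .$$
Thus $q\le e^\alpha Z_P\le\exp(2AP^2\epsilon^2-(P-1)\alpha)$, and $P-1\ge P/2$. ∎

### A.2 One point

**Lemma A.2.** *Let $\pi$ be a distribution on $[k]$, numbered so that $\pi(1)$ is largest. Let $\mathcal L$ consist of the links $(\emptyset,i)$ for all $i$ and $(\{i\},1)$ for $i\ne1$. Every erasure family satisfies*
$$\operatorname{Var}_\pi u^\emptyset\le4\sum_{(B,i)\in\mathcal L}\operatorname{Var}_\pi\nabla^{B,i}u .$$

*Proof.* For $i\ne1$, let $f_i=u^\emptyset-u^{\{1,i\}}=\nabla^{\emptyset,i}u+\nabla^{\{i\},1}u$. The function $u^{\{1,i\}}$ takes the same value at $1$ and $i$, and $\pi(i)\le\pi(1)$. So
$$\pi(i)\big(u^\emptyset(i)-u^\emptyset(1)\big)^2=\pi(i)\big(f_i(i)-f_i(1)\big)^2\le2\operatorname{Var}_\pi f_i .$$
The sum of the left sides is at least $\operatorname{Var}_\pi u^\emptyset$. Now apply $\operatorname{Var}(f+f')\le2\operatorname{Var}f+2\operatorname{Var}f'$ to each $f_i$. ∎

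### A.3 All points

**Lemma A.3.** *There is an absolute constant $C$ with the following property. Suppose all placement rows have the same distribution. Let $0<a\le1$, let $g\ge0$ have mean one, and let $V$ be the sum of $V_a^{B,i}(g)$ over the $k^2$ links with $|B|\le1$. If $\mathbb EV\le\min(1,ka^2)/32$, then*
$$(\mathbb E\sqrt g)^2\ge e^{-Cka^2}.$$

*Proof.* Let the rows be $X_1,\dots,X_R$. For a function $f$, write $f_j=\mathbb E[f\mid X_1,\dots,X_j]$. Write $f_j(S)$ for its value when row $j$ is set to $S$ and the earlier rows are held fixed. Define
$$\ell_j^B(S)=g_j^B(S)/g_{j-1}^B,$$
with $\ell^B_j\equiv1$ if the denominator is zero. This is a probability density relative to the law of row $j$, and it does not depend on the entries of $S$ in $B$. Variances and norms of functions of $S$ are taken under the law of row $j$. Put
$$\ell_j=\ell_j^\emptyset,\qquad h_j=\operatorname{Var}\sqrt{\ell_j},\qquad H=\sum_jh_j .$$
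Let $\nu$ be the law with density $g$ relative to the prior. Under $\nu$, row $j$ has conditional density $\ell_j$, and $g=\prod_j\ell_j(X_j)$.

*Step 1: removing violations.* Following at most two links, and using $e^2<8$, gives the pointwise bounds
$$g^B\le8(g+V),\qquad g\le8(g^B+V)\qquad\text{for }|B|\le2. \tag{4}$$
These pass to conditional expectations. In particular $\mathbb Eg^B\le9$.

Call time $j\in\{0,\dots,R\}$ *good* if $V_j\le g_j/16$. At a good time, (4) gives $g_j^B\ge g_j/16$ for all $|B|\le2$. Let $\mathcal G$ be the event that all times are good, and let $q=\nu(\mathcal G)$. If $\tau$ is the first time that is not good, then
$$1-q=\mathbb E[g_\tau\mathbf 1(\tau\le R)]\le16\,\mathbb E[V_\tau\mathbf 1(\tau\le R)]\le16\,\mathbb EV .$$
Hence $q\ge1/2$ and $\ln(1/q)\le32\,\mathbb EV\le ka^2$.

*Step 2: no row changes the density by a large factor.* Two possible values $S,S'$ of row $j$ agree outside a set $B$ of at most two columns. So $g_j^B(S)=g_j^B(S')$, and (4) gives
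$$g_j(S)\le64\big(g_j(S')+V_j(S')\big)+8V_j(S).$$
Averaging over $S'$ gives $g_j\le64(g_{j-1}+V_{j-1})+8V_j$. On $\mathcal G$ the right side is at most $68g_{j-1}+g_j/2$. Therefore $\ell_j(X_j)\le136$ for every $j$ on $\mathcal G$.

*Step 3: bounding $H$.* For a link in $\mathcal L$, put
$$\psi_j^{B,i}=\sqrt{\ell_j^B}-\sqrt{\ell_j^{B+i}},\qquad W_j^{B,i}=\sqrt{g_j^B\,g_j^{B+i}} .$$
Every row satisfies
$$h_j\le4\sum_{(B,i)\in\mathcal L}\|\psi_j^{B,i}\|_2^2 . \tag{5}$$
For a placement row, this is Lemma A.2 applied to the erasure family $\big(\sqrt{\ell_j^B}\big)_B$. For a coin row in column $i$, we have $\ell_j^{\{i\}}=1$ on both possible values, so $h_j\le\|\psi_j^{\emptyset,i}\|_2^2$.

Because $\ell_j^B$ and $\ell_j^{B+i}$ are densities,
$$\mathbb E[W_j^{B,i}\mid X_1,\dots,X_{j-1}]=W_{j-1}^{B,i}\big(1-\tfrac12\|\psi_j^{B,i}\|_2^2\big).$$
Sum over $j$. Using $2W_0^{B,i}\le\mathbb Eg^B+\mathbb Eg^{B+i}$ and then (3), we obtain
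$$\begin{aligned}\sum_j\mathbb E\big[W_{j-1}^{B,i}\|\psi_j^{B,i}\|_2^2\big]&=2\big(W_0^{B,i}-\mathbb EW_R^{B,i}\big)\\&\le\mathbb E\big(\sqrt{g^B}-\sqrt{g^{B+i}}\big)^2\le9a^2+2\,\mathbb EV_a^{B,i}(g).\end{aligned} \tag{6}$$

The quantity $h_j$ is determined by the first $j-1$ rows. When time $j-1$ is good, $g_{j-1}\le16W_{j-1}^{B,i}$. So (5) and (6) give
$$\mathbb E_\nu[H\mathbf 1_{\mathcal G}]\le\sum_j\mathbb E\big[\mathbf 1(j-1\text{ is good})\,g_{j-1}h_j\big]\le64\big(18ka^2+2\,\mathbb EV\big)=O(ka^2). \tag{7}$$

*Step 4: from $H$ to $g$.* Let $\ell$ be a density with $h=\operatorname{Var}\sqrt\ell$. Pointwise,
$$\ell^2\mathbf 1(\ell\le136)\le2\ell-1+(1+\sqrt{136})^2(\sqrt\ell-1)^2 .$$
Also $\mathbb E(\sqrt\ell-1)^2=2(1-\mathbb E\sqrt\ell)\le2h$. Hence $\mathbb E[\ell^2\mathbf 1(\ell\le136)]\le e^{400h}$.

It follows that the partial products of $\ell_j(X_j)\,\mathbf 1(\ell_j(X_j)\le136)\,e^{-400h_j}$ form a supermartingale under $\nu$. By Step 2,
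$$\mathbb E_\nu\big[g\,e^{-400H}\mathbf 1_{\mathcal G}\big]\le1 .$$
Two applications of Jensen's inequality under $\nu(\cdot\mid\mathcal G)$ now give
$$\mathbb E_\nu[\ln g\mid\mathcal G]\le400\,\mathbb E_\nu[H\mid\mathcal G]+\ln(1/q)$$
and
$$\mathbb E\sqrt g=\mathbb E_\nu\, g^{-1/2}\ge q\exp\big(-\tfrac12\mathbb E_\nu[\ln g\mid\mathcal G]\big).$$
By Step 1 and (7),
$$-2\ln\mathbb E\sqrt g\le3\ln(1/q)+800\,\mathbb E_\nu[H\mathbf 1_{\mathcal G}]=O(ka^2).\qquad∎$$

*Proof of Theorem 3.1.* Let $P$ be the largest power of two that is at most $\max(2,\sqrt{s/k}/\epsilon)$. Then $P\epsilon\le1$. By Lemma A.3, the hypothesis of Lemma A.1 holds with
$$A=Ck,\qquad |v|=k^2,\qquad \zeta=\min(1,k\epsilon^2)/32 .$$
Take $\alpha=4AP\epsilon^2+2s/P=O(\epsilon^2k+\epsilon\sqrt{ks})$. Then
$$\Pr[L_Y(X)>e^\alpha]\le e^{-s}+\frac{64Pk^2\delta}{\min(1,k\epsilon^2)} .$$
With $b=1+s/(\epsilon^2k)$, we have $P\le2\sqrt b$ and $1/\min(1,k\epsilon^2)\le b$. Lemma 2.1 finishes the proof. ∎

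## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

*Part 1.* Fix $i$ and choose $\pi\in\Pi$ with $0<\pi(i)<1$. Let $u^B$ be the indicator of $\{i\}$ when $i\notin B$, and zero otherwise. This is an erasure family. Its difference along a link equals $u^\emptyset$ if the link adds $i$, and is zero otherwise. So (1) forces $\sum_Bw_{B,i}\ge1$. Summing over $i$ gives $\kappa\ge k$. The bound $8k$ is Lemma A.2.

*Part 2.* Fix $\pi\in\Pi$ and an erasure family $u$. Variances are under $\pi$, and $\nabla^{B,i}u=0$ when $i\in B$. Let $\operatorname{ch}(B)$ be the chain of $|B|$ links that builds $B$ from $\emptyset$ in increasing order. By Cauchy–Schwarz,
$$\operatorname{Var}u^\emptyset\le2\operatorname{Var}u^B+2|B|\sum_{(B',i)\in\operatorname{ch}(B)}\operatorname{Var}\nabla^{B',i}u . \tag{8}$$

For any $i,l\in[k]$ we have $u^B=\nabla^{B,l}u+\nabla^{B+l,i}u+u^{B+l+i}$, and the last function takes the same value at $i$ and $l$. For any function $f$,
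$$\operatorname{Var}f=\tfrac12\sum_{i,l}\pi(i)\pi(l)(f(i)-f(l))^2,\qquad \pi(l)\sum_i\pi(i)(f(i)-f(l))^2\le2\operatorname{Var}f .$$
Apply the identity to $u^B$ and the inequality to each $\nabla^{B,l}u$. This gives
$$\operatorname{Var}u^B\le2\sum_l\operatorname{Var}\nabla^{B,l}u+\sum_{i,l}\pi(i)\pi(l)\big(\nabla^{B+l,i}u(i)-\nabla^{B+l,i}u(l)\big)^2 . \tag{9}$$

Let $\mathbf B$ contain each shard independently with probability $\rho=(p/k)^{1/3}$. Expectations in the rest of this part are over $\mathbf B$. The event $\mathcal E=\{\pi(\mathbf B)\le2\rho\}$ has probability at least $1/2$. On $\mathcal E$ we have $\pi(\mathbf B+l)\le2\rho+p$ for every $l$. The set $\mathbf B+l$ is distributed as $\mathbf B$ conditioned on containing $l$. So the last sum in (9), multiplied by $\mathbf 1_{\mathcal E}$, has expectation at most
$$\frac1\rho\,\mathbb E\Big[\mathbf 1\big(\pi(\mathbf B)\le2\rho+p\big)\sum_{i\notin\mathbf B}\sum_{l\in\mathbf B}\pi(i)\pi(l)\big(\nabla^{\mathbf B,i}u(i)-\nabla^{\mathbf B,i}u(l)\big)^2\Big].$$

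If a function $f$ equals a constant $c$ on $B$, and $i\notin B$, then
$$\pi(i)\pi(B)(f(i)-c)^2\le(\pi(i)+\pi(B))\operatorname{Var}f .$$
Each $\nabla^{B,i}u$ is constant on $B$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{Var}u^{\mathbf B}\big]\le\Big(4+\frac{2p}\rho\Big)\,\mathbb E\sum_i\operatorname{Var}\nabla^{\mathbf B,i}u .$$
Averaging (8) over $\mathcal E$ yields
$$\operatorname{Var}u^\emptyset\le\Big(16+\frac{8p}{\rho}\Big)\mathbb E\sum_i\operatorname{Var}\nabla^{\mathbf B,i}u+4\,\mathbb E\Big[|\mathbf B|\sum_{(B',i)\in\operatorname{ch}(\mathbf B)}\operatorname{Var}\nabla^{B',i}u\Big].$$
The weights on the right do not depend on $\pi$. Their total is at most
$$16k+8kp/\rho+4(\rho k+\rho^2k^2)\le20k+12(k^2p)^{2/3}.$$
The case $p=1$ shows that admissible weights always exist. They form a closed set, so the minimum in Definition 4.1 is attained.

*Part 3.* Choose a uniformly random $d$-subset $J$, let $\pi$ be uniform on $J$, and let $\xi:J\to\{\pm1\}$ be uniformly random. Let $\xi^B$ be $\xi$ with its values on $B\cap J$ replaced by their average. Extend $\xi^B$ to $[k]$ so that it is constant on $B$. With $b=(k^2/d)^{1/3}$, put
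$$u^B=(1-|B|/b)_+\;\xi^B .$$
Taking expectations over $J$ and $\xi$, we have $\mathbb E\operatorname{Var}_\pi u^\emptyset=1-1/d\ge1/2$.

On $J$, the function $\xi^B$ is the orthogonal projection of $\xi$ onto the functions that are constant on $B\cap J$. Adding $i$ to $B$ lowers the dimension of this space by one if $i\in J$ and $B\cap J\ne\emptyset$, and otherwise changes nothing. The first case has probability at most $|B|d^2/k^2$. In that case the squared $L_2(\pi)$ distance between $\xi^B$ and $\xi^{B+i}$ has mean $1/d$.

The factor $(1-|B|/b)_+$ vanishes for $|B|\ge b$ and changes by at most $1/b$ along a link. Also $\xi^{B+i}$ has $L_2(\pi)$ norm at most one. Thus every link satisfies
$$\mathbb E\operatorname{Var}_\pi\nabla^{B,i}u\le\frac{2bd}{k^2}+\frac2{b^2}=\frac4{b^2}.$$
Averaging (1) gives $\kappa\ge b^2/8$.

For the last assertion of the theorem, combine the three parts with $d=\max(2,\lceil1/p\rceil)\le2/p$. ∎

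### B.2 Proof of Theorem 4.1

Take optimal admissible weights and add one to each link $(\emptyset,i)$. Call the result $w$. Its total is $K=\kappa+k\le2\kappa$.

**Lemma B.1.** *Let $(f^B)_B$ be functions on matrices such that $f^B$ does not depend on the columns in $B$. Then*
$$\operatorname{Var}f^\emptyset\le\sum_{B,i}w_{B,i}\operatorname{Var}(f^B-f^{B+i}).$$

*Proof.* Fix the first $j-1$ rows. View the martingale increments $f_j^B-f_{j-1}^B$ as functions of row $j$. For a placement row they form an erasure family, so (1) applies. For a coin row in column $i$, the increment of $f^{\{i\}}$ is zero, so the added weight on $(\emptyset,i)$ gives the same inequality.

Average over the earlier rows and sum over $j$. By orthogonality of martingale increments, each sum of conditional variances equals the corresponding variance. ∎

Let $g\ge0$ have mean one, let $0<a\le1$, and put $f^B=e^{-a|B|/2}\sqrt{g^B}$. Let $U^{B,i}$ be the sum of the violations $V_a(g)$ over $\operatorname{ch}(B)$ and the link $(B,i)$. This sum has at most $k$ terms.

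Along any link, $(f^{B+i})^2\le(f^B)^2+V_a^{B,i}(g)$. So both $(f^B)^2$ and $(f^{B+i})^2$ are at most $g+U^{B,i}$. Apply (3) to these two numbers with $2a$ in place of $a$. The two positive parts sum to at most $V_a^{B,i}(g)$, and we get
$$(f^B-f^{B+i})^2\le2a^2(g+U^{B,i})+2V_a^{B,i}(g)\le2a^2g+4U^{B,i}.$$

Set $\Delta_a(g)=\sum w_{B,i}\,\mathbb EU^{B,i}$. This has the form required in Lemma A.1, with $|v|\le kK$. By Lemma B.1,
$$1-(\mathbb E\sqrt g)^2=\operatorname{Var}\sqrt g\le2Ka^2+4\Delta_a(g).$$
Let $\zeta=K\epsilon^2$. If $\Delta_a(g)\le\zeta$ and $\epsilon\le a\le1/(4\sqrt K)$, the right side is at most $6Ka^2\le1/2$. Then $(\mathbb E\sqrt g)^2\ge e^{-12Ka^2}$.

Let $P$ be the largest power of two that is at most $1/(4\epsilon\sqrt K)$. The assumption on $\epsilon$ gives $P\ge2$. Lemma A.1 with $A=12K$ yields
$$\Pr[L_Y(X)>e^\alpha]\le e^{3/2-P\alpha/2}+2Pk\delta/\epsilon^2 .$$
We have $P>1/(8\epsilon\sqrt{2\kappa})$, so for $\alpha=23\epsilon\sqrt\kappa(s+2)$ the first term is at most $e^{-s}$. Since $K\ge k$, the second is at most $\sqrt k\,\delta/\epsilon^3$. Apply Lemma 2.1. ∎

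## C Proof of Theorem 5.1

Let $K=0.99\,\kappa(\Pi)$.

**Lemma C.1.** *There are finitely many distributions $\pi_1,\dots,\pi_m\in\Pi$ and erasure families $u_1,\dots,u_m$ such that every $u_c^B$ has mean zero under $\pi_c$, and*
$$\sum_c\mathbb E_{\pi_c}(u_c^\emptyset)^2=K,\qquad\sum_c\mathbb E_{\pi_c}(\nabla^{B,i}u_c)^2\le1\ \text{ for every link.}$$

*Proof.* Consider the vectors $(\operatorname{Var}_\pi\nabla^{B,i}u)_{B,i}$ with $\pi\in\Pi$ and $\operatorname{Var}_\pi u^\emptyset=1$. Suppose their convex hull misses the open set of vectors whose entries are all below $1/K$. A separating hyperplane then gives a probability vector on links whose inner product with each of these vectors is at least $1/K$. Multiplying it by $K$ gives admissible weights of total $K<\kappa$, a contradiction.

So some finite convex combination, with coefficients $\omega_c$, has all entries below $1/K$. Multiply the $c$th family by $\sqrt{K\omega_c}$ and subtract the mean from each of its functions. ∎

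**The scheme.** The dataset has $N$ *payload points* of each type $c\in[m]$. A point $z$ of type $c(z)$ is placed according to $\pi_{c(z)}$. For each payload point $z$ there are also two *signal points* $(z,+1)$ and $(z,-1)$, placed according to any member of $\Pi$. The trainer returns the set of payload points in its shard. All limits below are as $N\to\infty$ with everything else fixed.

**The statistic.** Let $\theta=(\theta_1,\dots,\theta_k)$ be any tuple of sets of payload points. Call shard $i$ *regular* if, for every $c$, its number of type-$c$ points is within $N^{2/3}$ of $N\pi_c(i)$. Join two regular shards by an edge if they intersect. Build a maximal matching by scanning the edges in lexicographic order. Let $B(\theta)$ consist of the irregular shards and the matched shards. The shards outside $B(\theta)$ are regular and pairwise disjoint.

For $B\supseteq B(\theta)$, define a vector $G^B(\theta)$ with one coordinate per payload point.

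- If $z$ lies in a shard $l\notin B$, its coordinate is $u_{c(z)}^B(l)/\sqrt N$.
- Otherwise, its coordinate is the common value of $u_{c(z)}^B/\sqrt N$ on $B$, or zero if $B$ is empty.

This vector depends only on the shards outside $B$. Put $G(\theta)=G^{B(\theta)}(\theta)$.

**Lemma C.2.** *For large $N$, any two tuples $\theta,\theta'$ that differ in one shard satisfy $\|G(\theta)-G(\theta')\|_2\le4\sqrt2$.*

*Proof.* Let $B\supseteq B(\theta)$ and $i\notin B$. By regularity and disjointness, a fraction $\pi_c(l)+o(1)$ of the type-$c$ points lie in each shard $l\notin B$, and a fraction $\pi_c(B)+o(1)$ lie in none of these shards. So for large $N$, uniformly in $\theta$,
$$\|G^B(\theta)-G^{B+i}(\theta)\|_2^2=\sum_c\mathbb E_{\pi_c}(\nabla^{B,i}u_c)^2+o(1)\le2 . \tag{10}$$

Now let $\theta,\theta'$ differ in shard $i$. Let $B_0$ be the set obtained by discarding shard $i$ at the outset and running the procedure on the rest, with $i$ included in $B_0$. This set is the same for both tuples. We claim that $|B(\theta)\,\triangle\,B_0|\le1$.

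If $i$ is irregular, the two sets are equal. Otherwise, run the two greedy scans side by side. Their sets of unavailable shards initially differ in the single shard $i$. Suppose they differ in a single shard, and an edge is taken in just one scan. That edge contains the differing shard, and afterwards the two sets differ exactly in its other endpoint. An edge taken in both scans, or in neither, leaves the difference unchanged. This proves the claim, and the same holds for $\theta'$.

Thus $B^*=B(\theta)\cup B(\theta')\cup B_0$ has at most two elements outside $B(\theta)$ and at most two outside $B(\theta')$. Since $i\in B^*$, we have $G^{B^*}(\theta)=G^{B^*}(\theta')$. Apply (10) at most four times. ∎

**The publisher and the requester.** Let $\sigma=6\sqrt{2\ln(1.25/\delta)}/\epsilon$. In round zero, the publisher adds independent $\mathcal N(0,\sigma^2)$ noise to each coordinate of $G(\theta^0)$ and releases the vector $\xi$ of signs. It releases nothing afterwards.

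For $\epsilon<1$, adding Gaussian noise with standard deviation above $\sqrt{2\ln(1.25/\delta)}/\epsilon$ times the $\ell_2$ sensitivity is $(\epsilon,\delta)$-differentially private (Dwork and Roth, 2014, Theorem A.1). By Lemma C.2, publishing is $(\epsilon,\delta)$-private.

The requester deletes the signal point $(z,\xi_z)$ for each payload point $z$. After $t=mN$ rounds, the updates determine $\xi$. No payload point has moved, so $\theta^t=\theta^0$.

**The distinguishing event.** Put $T(\xi,\theta)=\langle\xi,G(\theta)\rangle/\sqrt K$. Let $f_z$ be the value of $u_{c(z)}^\emptyset$ at the shard of $z$. These variables are independent, bounded and centered, and $\sum_z\mathbb Ef_z^2=NK$. With probability tending to one, a random partition has $B(\theta)=\emptyset$, and then $G(\theta)=(f_z/\sqrt N)_z$.

Under full retraining, with $\xi$ fixed, $T$ therefore converges in distribution to $\mathcal N(0,1)$. By the Berry–Esseen theorem, the convergence is uniform in $\xi$.

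In the interaction, outside an event of vanishing probability, $\xi_z$ is the sign of $f_z/\sqrt N$ plus independent noise. With $\xi_z$ so defined, the products $\xi_zf_z$ are independent and have second moments $\mathbb Ef_z^2$. Writing $\varphi$ for the standard normal density,
$$\mathbb E[\xi_zf_z]=(1+o(1))\,\frac{2\varphi(0)\,\mathbb Ef_z^2}{\sigma\sqrt N}.$$
So $T(\xi,\theta^t)$ converges in distribution to $\mathcal N(\lambda,1)$, where $\lambda=2\varphi(0)\sqrt K/\sigma$.

For large $N$, the event $T\ge\lambda$ thus has probability at least $0.45$ in the interaction. The standard normal tail at $\lambda>0$ is strictly below $\frac12e^{-\lambda^2/2}$. So under retraining the event has probability at most $\frac12e^{-\lambda^2/2}$ for every $\xi$.

Apply Definition 2.1 to this event, which is determined by $u^{\le t}$, and average over the updates. This gives
$$0.45\le\tfrac12e^{\alpha-\lambda^2/2}+\beta+\gamma .$$
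If $\beta+\gamma\le1/4$, then
$$\alpha\ge\frac{\lambda^2}2-\ln2.5\ge\frac{\epsilon^2\kappa(\Pi)}{230\ln(1.25/\delta)}-1 .\qquad∎$$
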